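# Rich-Observation Reinforcement Learning with Latent Diffusions: A Universal Reduction to the Latent Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning to control a nonlinear system from high-dimensional observations scale exponentially with the latent dimension. In general, algorithms for the latent problem cannot be lifted to observations at all. We show that both obstacles disappear when the latent state is a diffusion with isotropic noise, observed at a polynomial frame rate. Any algorithm that learns the latent system in $K$ episodes, in every orthonormal coordinate system, can be run from observations in about $K\log|\Phi|$ episodes, where $\Phi$ is the decoder class. No coverage, completeness, controllability or regularity of the emissions is needed. This gives sample complexity polynomial in the latent dimension for a family of nonlinear systems. The reduction rests on a self-supervised learner that recovers the entire latent trajectory, up to one fixed orthogonal map, in all but $\mathcal O(\log|\Phi|)$ episodes of an arbitrary adaptive interaction. We also give an oracle-efficient variant, and show that exponentially many episodes are needed when the frame rate is too low.

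## 1 Introduction

A natural way to control a physical system from video is to learn to read off its state, and then apply an algorithm designed for observed states. The difficulty is circular. The representation must be accurate wherever the algorithm goes, and where the algorithm goes depends on the representation.

Theory has resolved this circularity one model at a time, for finite latent spaces (Du et al., 2019; Misra et al., 2020) and for linear dynamics (Mhammedi et al., 2020). Song, Wu, Foster and Krishnamurthy (2024) treated nonlinear Lipschitz dynamics in their RichCLD framework. Their methods discretize the latent space, so their bounds are exponential in its dimension even when the latent problem is easy. They asked for general principles by which latent guarantees, including adaptive ones, carry over to rich observations. Amortila et al. (2024) then proved that for most well-studied latent classes there is no such transfer.

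**Latent diffusions.** In these models the agent sees one observation per decision. A camera also records what happens between decisions. We study the main continuous example of Song et al., nonlinear dynamics with Gaussian noise, with these intermediate frames included, and ask:

> *Can every algorithm for the latent system be run from video at nearly its original cost?*

We show that it can.

### 1.1 Contributions

**(C1) Statistical complexity.** We give a black-box reduction that multiplies the number of episodes by $\mathcal O(\log|\Phi|)$, independently of the dimension and the horizon (Theorem 3.1). To our knowledge, it yields the first rich-observation guarantee for nonlinear continuous dynamics that is polynomial in the latent dimension without a coverage assumption (Corollary 3.2).

**(C2) Necessity of a high frame rate.** With too few frames, a latent problem that takes one episode can take exponentially many from observations (Theorem 3.3).

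**(C3) Representation learning.** We learn the decoder online, without labels, rewards or a model of the drift. The number of mistakes is $\mathcal O(\log|\Phi|)$, the order that the halving algorithm achieves with labels (Theorem 4.1).

**(C4) Oracle efficiency.** At polynomial extra cost, the reduction needs only a minimization oracle over $\Phi$, with no discriminators (Theorem 4.2).

**Paper organization.** Section 2 defines the model. Section 3 covers (C1) and (C2), Section 4 covers (C3) and (C4), and Section 5 discusses limitations. The appendix contains further related work and all proofs.

## 2 Problem Setting

**Latent dynamics.** An episode occupies the time interval $[0,H]$. The latent path $z_u\in\mathbb R^d$ starts at $z_0=0$. At step $h\in[H]$ the state is $s_h=z_{h-1}$, the agent picks $a_h$ from an arbitrary action set, and
$$dz_u=b_h(z_u,s_h,a_h)\,du+\sigma\,d\omega_u,\qquad u\in[h-1,h],$$
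where $\omega$ is a standard Brownian motion. The reward is $1/H$ with probability $\bar r_h(s_h,a_h)$ and $0$ otherwise. Real-valued rewards can be put in this form by random rounding. Both $b$ and $\bar r$ are unknown.

The states $s_h$, actions and rewards form the *latent MDP* $M$. We write $J(\pi)$ for expected return and $J^\star$ for its optimum. For an orthogonal matrix $O$, we let $OM$ be the same MDP with each state $s$ renamed $Os$.

**Assumption 2.1 (Bounded drift).** $|b_h|\le B$ for all $h$.

**Assumption 2.2 (Lipschitz dynamics).** $b_h$ and $\bar r_h$ are $\lambda$-Lipschitz in each state argument.

**Example 2.1.** If $b_h$ ignores its second argument, this is an ordinary controlled diffusion. If it ignores its first, then $s_{h+1}=s_h+b_h(s_h,a_h)+\mathcal N(0,\sigma^2I)$. This is the Gaussian example of Song et al., with bounded displacement.

**Rich observations.** The agent sees frames $x_0,\dots,x_n$, where $n$ is a multiple of $H$. Frame $x_t$ is drawn at time $tH/n$, with fresh randomness, from $E(\cdot\mid z_{tH/n})$. The emission kernel $E$ is unknown and does not change with time. The agent is given a finite class $\Phi$ of maps from observations to $\mathbb R^d$.

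**Assumption 2.3 (Decoder realizability).** Some $\phi^\star\in\Phi$ satisfies $\phi^\star(x)=s$ almost surely for $x\sim E(\cdot\mid s)$, for every $s$.

The kernel $E$ and the decoders need only be measurable.

**Learning objective.** The agent knows $d,H,B,\lambda,\sigma$ and seeks an $\varepsilon$-optimal policy, meaning $J(\hat\pi)\ge J^\star-\varepsilon$. We count episodes and state the required $n$ separately.

**Additional notation.** A rigid motion is a map $w\mapsto Rw+w_0$ with $R$ orthogonal. The letter $C$ denotes absolute constants, $\Gamma=B^2H/\sigma^2$, and $\iota=\log(2|\Phi|/\delta)$.

## 3 Statistical Complexity for Latent Diffusions

**Upper bound.** Our main result applies to an arbitrary latent algorithm and to each instance separately.

**Theorem 3.1 (Universal reduction).** *Let Assumptions 2.1–2.3 hold. Suppose that for every orthogonal $O$, an algorithm $\mathsf{Alg}$ with access to states returns an $\varepsilon$-optimal policy for $OM$ in $K$ episodes, with probability at least $2/3$. Let*
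$$n\ge\mathrm{poly}\big(K,d,H,B,\lambda,\sigma,\sigma^{-1},\varepsilon^{-1},\iota\big).$$
*Then a learner that sees only frames and rewards, and calls $\mathsf{Alg}$ as a black box, returns a $3\varepsilon$-optimal policy with probability $1-\delta$. The number of episodes it uses is at most*
$$C\,\iota\,\big(K+\varepsilon^{-2}\log(2\iota/\delta)\big).$$

The matrix $O$ reflects a real ambiguity, since rotating $M$ and counter-rotating $E$ leaves the data unchanged. Guarantees stated in terms of Euclidean covering or zooming numbers (Sinclair et al., 2023) are unaffected by rotation. Whenever such a guarantee holds for $M$, it therefore transfers with the same exponent.

Parametric guarantees transfer as well. Let $\psi(s,a)\in\mathbb R^q$ be a known feature map that is Lipschitz in $s$ and has $|\psi|\le1$. Call it *equivariant* if for each orthogonal $O$ there is an orthogonal $O'$ with $\psi(Os,a)=O'\psi(s,a)$. One example is a tensor power of $(1,s,a)/|(1,s,a)|$, for which $q$ is polynomial in the dimensions at any fixed degree.

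**Corollary 3.2 (Polynomial dependence on dimension).** *Let Assumption 2.3 hold and let $\psi$ be equivariant. Suppose $b_h=\Theta_h\psi(s_h,a_h)$ and $\bar r_h=\langle\theta_h,\psi\rangle$, where $\|\Theta_h\|\le D\sigma$ and $|\theta_h|\le D$. With polynomially many frames per episode, an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ in*
$$\widetilde{\mathcal O}\big(H^2dq(q+D^2)\,\iota/\varepsilon^2\big)\ \text{episodes.}$$

**Lower bound at low frame rates.** Theorem 3.1 fails with one frame per decision, and $n$ must grow at least linearly in $1/\sigma$.

**Theorem 3.3 (Too few frames).** *Let $H=2D$, $d=D+1$ and $\sigma\le1/(20n)$. There is a family of two-action instances satisfying Assumptions 2.1–2.3, with $B,\lambda\le2$ and $|\Phi|=2^D$, such that:*

1. *From states, in any orthonormal coordinates, one episode suffices to find a $0.01$-optimal policy with probability $2/3$.*
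2. *From frames, finding a $\frac14$-optimal policy with probability $\frac12$ on every instance takes at least $2^D/10-1$ episodes.*

## 4 Algorithms for Latent Diffusions

### 4.1 Representation Learning by Time Reversal

We measure lengths in units of $\sigma\sqrt{H/n}$ and write $W_t$ for the latent state at frame $t$. Without drift, $W$ is a standard Gaussian random walk.

Seen from a given frame, such a walk looks almost the same backward as forward. The previous and next frames therefore act as two independent samples of one transition, which removes the double-sampling problem. Define
$$\kappa(v,v')=\langle v,v'\rangle+\langle vv^\top-I,\ v'v'^\top-I\rangle_F .$$
For i.i.d. $V,V'$, we have $\mathbb E\kappa(V,V')=|\mathbb EV|^2+\|\mathbb EVV^\top-I\|_F^2$.

Fix an integer $L$. Call a path $y$ *tame* if $|y_t-y_{t'}|\le L\sqrt{|t-t'|}$ for all $t,t'$. The loss of a tame path is
$$\ell(y)=\sum_{t=1}^{n-1}\kappa(y_{t-1}-y_t,\ y_{t+1}-y_t),$$
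and all other paths have loss $+\infty$. We write $\ell(\phi)$ for the loss of $(\phi(x_t))_t$. An episode *rejects* $\phi$ if $\ell(\phi)=\infty$ or $\ell(\phi)>\min_{\phi'\in\Phi}\ell(\phi')+L^{c_1}$. Put $\alpha_0=L^{c_2}n^{3/7}$. The absolute constants $c_1,c_2$ are fixed in Appendix D.

**Algorithm and guarantee.** Episodes are grouped into rounds of any fixed length, possibly one.

> **Algorithm 1.**
> 1. *Calibrate.* Play a fixed action for $\lceil C\iota\rceil$ episodes. Discard every rejected decoder, and pick a survivor $\phi_0$.
> 2. *Align.* For each survivor $\phi$, find a rigid motion $\tau_\phi$ such that, in at least 80% of these episodes, $\max_t|\tau_\phi(\phi(x_t))-\phi_0(x_t)+\phi_0(x_0)|\le3\alpha_0$.
> 3. *Vote.* In each round, let $\hat\phi(x)$ be a point within $L^3\alpha_0$ of $\tau_\phi(\phi(x))$ for more than half of the survivors. After the round, discard every decoder rejected in it.

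If a step cannot be carried out, the algorithm makes an arbitrary choice. It never discards all survivors.

**Theorem 4.1 (Decoding without labels).** *Let Assumptions 2.1 and 2.3 hold, let $T$ bound the total number of episodes, and suppose that*
$$L^2\ge C\big(d+\Gamma+\log(2|\Phi|Tn/\delta)\big),\qquad n\ge L^C.\tag{1}$$
*After calibration, let the actions be chosen by any adaptive rule, which may use $\hat\phi$. There is an orthogonal $O$, fixed at the end of calibration, such that with probability $1-\delta$ the following holds in all but $C\iota$ rounds. In every episode of the round, in the original units,*
$$\max_{t\le n}\big|\hat\phi(x_t)-Oz_{tH/n}\big|\le\sigma\sqrt H\,L^Cn^{-1/14}.$$

**Analysis and technical challenges.** The loss examines only neighboring frames, whereas the conclusion is global. A decoder could bend space slowly, fold it as $s\mapsto|s|$ does, or behave arbitrarily on a small set. The proof has three parts.

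First, on a single episode, the excess loss of a decoder bounds its total local deviation from rigid motions (Lemma D.1). Second, a decoder whose deviation is usually small is close to one rigid motion on a much larger scale (Lemma D.4). Summing local errors along the walk is too lossy for this, so we build a truss of straight bars, whose lengths are affected by bending only to second order. Third, we chain these motions along the trajectory. Where the chain breaks, the decoder is rejected with constant probability (Lemma D.5). Each wrong vote therefore removes a constant fraction of the survivors in expectation.

### 4.2 An Oracle-Efficient Reduction

Algorithm 1 enumerates $\Phi$. Suppose instead that an oracle minimizes over $\Phi$ the sum of $\ell(\phi)$ on a given set of episodes. We then train one decoder for each decision that $\mathsf{Alg}$ makes, in order. Appendix D.5 gives the procedure.

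**Theorem 4.2 (Oracle-efficient reduction).** *Let Assumptions 2.1–2.3 hold. Suppose $\mathsf{Alg}$ uses $K$ episodes and has expected suboptimality at most $\varepsilon$ on every $OM$. With polynomially many frames per episode, expected suboptimality $2\varepsilon$ is achievable from frames in $\widetilde{\mathcal O}(K^3H^2\log(2|\Phi|)/\varepsilon)$ episodes and $(K+1)H$ oracle calls. The remaining computation consists of running $\mathsf{Alg}$, evaluating decoders and computing singular value decompositions.*

## 5 Discussion

For latent diffusions, exploration and representation learning can be separated. The results have several limitations.

- **Frame rate.** The logarithmic overhead is in episodes. The total number of frames is polynomial, and we have not optimized its degree or the absolute constants. Our upper bounds do not apply with one frame per decision.
- **Noise.** We use known, isotropic noise. State-dependent and degenerate noise remain open.
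- **Distractors.** The randomness in the emissions is independent across frames, so temporally correlated distractors are not covered.
- **Computation.** We do not know whether logarithmic overhead is possible with only a minimization oracle.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024). Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. arXiv:2410.17904.
- Bardes, Ponce, LeCun (2022). VICReg. ICLR.
- Blum, Luby, Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. JCSS.
- Buchholz, Schölkopf (2024). Robustness of nonlinear representation learning. ICML.
- Chambolle, Giacomini, Ponsiglione (2007). Piecewise rigidity. J. Funct. Anal.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
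- Du et al. (2019). Provably efficient RL with rich observations via latent state decoding. ICML.
- Föllmer (1985). An entropy approach to the time reversal of diffusion processes. Stochastic Differential Systems.
- Friesecke, James, Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. CPAM.
- Hénaff, Goris, Simoncelli (2019). Perceptual straightening of natural videos. Nature Neuroscience.
- Kakade, Krishnamurthy, Lowrey, Ohnishi, Sun (2020). Information theoretic regret bounds for online nonlinear control. NeurIPS.
- Klindt, LeCun, Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. NeurIPS.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Mhammedi et al. (2020). Learning the linear quadratic regulator from nonlinear observations. NeurIPS.
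- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
- Modi, Jiang, Tewari, Singh (2020). Sample complexity of reinforcement learning using linearly combined model ensembles. AISTATS.
- Peterfreund et al. (2020). Local conformal autoencoder for standardized data coordinates. PNAS.
- Ross, Bagnell (2010). Efficient reductions for imitation learning. AISTATS.
- Sinclair, Banerjee, Yu (2023). Adaptive discretization in online reinforcement learning. Operations Research.
- Singer, Coifman (2008). Non-linear independent component analysis with diffusion maps. ACHA.
- Song, Wu, Foster, Krishnamurthy (2024). Rich-observation reinforcement learning with continuous latent dynamics. arXiv:2405.19269.
- Wang et al. (2026). Temporal straightening for latent planning. arXiv:2603.12231.
- Zhang et al. (2026). On the identifiability of controlled world models. arXiv:2607.22430.

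## A Additional Related Work

**Reductions to the latent problem.** The closest results are those of Amortila et al. (2024). Their reductions require either that latent states be revealed in hindsight, or function approximation conditions under which a self-predictive latent model can be estimated. Their general upper bound depends on pushforward coverability, which for Gaussian dynamics can be exponential in $d$.

**Identifiability.** The observation that isotropic noise determines the latent geometry is due to Singer and Coifman (2008); see also Peterfreund et al. (2020). These works consider smooth observation maps and estimate local covariances from bursts of samples. Buchholz and Schölkopf (2024) apply the rigidity theorem of Friesecke et al. (2002) to nearly isometric mixing functions, with constants that depend on the domain and the density. Klindt et al. (2026) and Zhang et al. (2026) prove population-level identifiability up to rotation, for a stationary Gaussian world and under spectral and excitation conditions respectively. Theorem 4.1 is a finite-sample result for arbitrary bounded drift and adaptively collected data.

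**Ingredients.** The first term of $\kappa$ is a form of temporal straightening (Hénaff et al., 2019; Wang et al., 2026), and the second is a covariance penalty (Bardes et al., 2022). Lemma D.1 combines the entropy approach to time reversal (Föllmer, 1985) with a Gaussian linearity test in the spirit of Blum et al. (1993). Lemma D.4 is an analogue of rigidity with cracks (Chambolle et al., 2007), with polynomial dependence on dimension. We also use halving (Littlestone, 1988) and forward training (Ross and Bagnell, 2010). Theorem 3.3 adapts the hidden combination lock (Krishnamurthy et al., 2016; Modi et al., 2020).

## B Technical Background

We write $a\preceq b$ for $a\le L^Cb$, and $\mathcal O^*(b)$ for a quantity whose norm is $\preceq b$. Under (1) we may assume that $L\ge1000$, that $\sqrt d\le L/4$, and that $n$ exceeds any fixed power of $L$. The vectors $U,U'$ are independent standard Gaussians. We write $\mathbb P^0$ for the law with the drift removed.

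**Lemma B.1 (Removing the drift).** *Conditionally on the history up to a frame, every event $\mathcal E$ concerning the next $j$ frames and their latent states satisfies*
$$\mathbb P(\mathcal E)^2\le e^{j\Gamma/n}\,\mathbb P^0(\mathcal E),\qquad \mathbb P^0(\mathcal E)^2\le e^{j\Gamma/n}\,\mathbb P(\mathcal E).$$

*Proof.* By Girsanov's theorem, the density of either law with respect to the other has second moment at most $e^{j\Gamma/n}$. Apply Cauchy–Schwarz. ∎

Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and at most the KL divergence, and $D_{\mathsf H}$ is a metric. If $Q(\mathcal E)=0$ then $P(\mathcal E)\le D_{\mathsf H}^2(P,Q)$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ gives
$$|\mathbb E_Qf-\mathbb E_Pf|\le2D_{\mathsf H}(P,Q)\sqrt{\mathbb E_Pf^2}+\|f\|_\infty D^2_{\mathsf H}(P,Q).\tag{2}$$

Call the times $i\lfloor n/L^2\rfloor$, for $0\le i\le L^2$, *checkpoints*. Call $W$ *wide* if every affine map $F$ with $|F(W_t)|\le\alpha$ at all checkpoints satisfies $|F(w)|\le9L^2\alpha$ whenever $|w|\le L\sqrt n$.

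**Lemma B.2.** *Under $\mathbb P^0$, the path $W$ is tame with probability at least $1-(n+1)^2e^{-L^2/8}$, and wide with probability at least $1-e^{-L^2/32}$.*

*Proof.* The first claim follows from $\mathbb P(|U|>L)\le e^{-L^2/8}$ and a union bound.

A $d\times j$ standard Gaussian matrix has least singular value at least $\sqrt j-\sqrt d-x$ with probability $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $j=L^2$ and $x=L/4$. The matrix of increments between checkpoints then has least singular value at least $\sqrt n/4$. The linear part of $F$ maps it to a matrix of norm at most $2L\alpha$, and so has norm at most $8L\alpha/\sqrt n$. Finally, $|F(0)|\le\alpha$. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

To *feed* an estimate $\hat s$ of $s_h$ to a latent algorithm, we show it $\hat s+\rho\xi$, where $\xi$ is a fresh standard Gaussian. At $h=1$ we show it $0$. This appendix uses the original units.

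**Lemma C.1.** *Fix $O$ and $\gamma\in(0,1)$. Let a latent algorithm make $N_0$ decisions over whole episodes. At each decision, feed it a predetermined function $\hat s$ of the current frame. There are $\rho,\eta\ge1/\mathrm{poly}(N_0,d,\lambda,\sigma^{-1},\gamma^{-1})$ with the following property. If $\mathsf{Err}$ is the event that $|\hat s-Os_h|>\eta$ at some decision, then every $[0,1]$-valued function $F$ of the algorithm's transcript satisfies*
$$\mathbb E\max\{F,\mathbb 1_{\mathsf{Err}}\}\ge\mathbb E_{OM}F-\gamma .$$

*Proof.* First replace $\hat s$ by $Os_h$ whenever the error exceeds $\eta$. This changes nothing outside $\mathsf{Err}$. Next replace $\hat s$ by $Os_h$ always. By the KL chain rule and Pinsker's inequality, this costs at most $\sqrt{N_0}\,\eta/\rho$ in total variation.

Now condition on all the vectors $\xi$, and put $Z=\rho\max|\xi|$. In each episode, let $\zeta_u$ interpolate linearly between $\zeta_0=0$, the values $\zeta_{h-1}=\rho\xi_h$ for $2\le h\le H$, and $\zeta_H=0$. The algorithm sees exactly the process $Oz_u+\zeta_u$ at the decision times.

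This process is a diffusion whose drift differs from that of $OM$ by at most $(2\lambda+2)Z$. Its reward probabilities differ by at most $\lambda Z$. By Girsanov and Pinsker, the transcript is within total variation $\big(\sqrt{N_0}(\lambda+1)/\sigma+N_0\lambda\big)Z$ of its law under $OM$. Since $\mathbb EZ\le\rho\sqrt{N_0d}$, we can choose $\rho$ and then $\eta$ so that both costs are at most $\gamma/2$. ∎

*Proof of Theorem 3.1.* Take $\gamma=0.1$, and take $n$ large enough that the error in Theorem 4.1, at confidence $\delta/3$, is at most $\eta$. Run Algorithm 1 for $N_1=\lceil C'\iota\rceil$ rounds, where $C'$ is a large constant. In each round, feed $\hat\phi$ to a fresh copy of $\mathsf{Alg}$. Then execute its output policy, fed in the same way, for $\lceil\varepsilon^{-2}\log(100N_1/\delta)\rceil$ episodes. Call the average return the *score* of the round. Return the observation-space policy with the best score.

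Apply Lemma C.1 conditionally on the past, together with Hoeffding's inequality under $OM$. With probability at least $1/2$, each round either contains a decoding error or scores at least $J^\star-2\varepsilon$. So with probability $1-\delta/3$, at least $N_1/4$ rounds do one or the other. By Theorem 4.1, fewer than $N_1/4$ rounds contain an error. Hence some score is at least $J^\star-2\varepsilon$.

Finally, with probability $1-\delta/3$, every score is within $\varepsilon$ of the value of its policy. ∎

### C.2 Proof of Corollary 3.2

By equivariance the class is closed under rotation, so it suffices to exhibit $\mathsf{Alg}$. We use optimism, as in Kakade et al. (2020).

Let $\Sigma_h=I+\sum\psi\psi^\top$, summed over step $h$ of past episodes. Estimate $\theta_h$ and each row of $\Theta_h/\sigma$ by ridge regression. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability $0.99$ all these estimates have error at most $\beta=\widetilde{\mathcal O}(\sqrt q+D)$ in the $\Sigma_h$-norm, in all episodes. In each episode, play an optimal policy of a highest-value model within these confidence sets.

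Returns lie in $[0,1]$. So the suboptimality of that policy is at most the total variation distance between its trajectory laws in the chosen and true models. This is at most
$$\mathbb E\sum_h\min\{1,\,C\sqrt d\,\beta\,|\psi(s_h,a_h)|_{\Sigma_h^{-1}}\}.$$
By the elliptical potential lemma (ibid., Lemma 11), the sum of $\min\{1,|\psi|^2_{\Sigma_h^{-1}}\}$ over $K$ episodes is at most $2q\log(1+K)$. The expected total suboptimality on the confidence event is therefore $\widetilde{\mathcal O}(H\beta\sqrt{dqK})$. By Markov's inequality, a random iterate is $\varepsilon/3$-optimal with probability $2/3$ once $K=\widetilde{\mathcal O}(H^2dq\beta^2/\varepsilon^2)$. Apply Theorem 3.1. ∎

### C.3 Proof of Theorem 3.3

Index coordinates by $0,\dots,D$, and let the actions be $\pm1$. For a key $\theta\in\{\pm1\}^D$, set
$$b_h=a_he_h+\mathbb 1\{a_h=\theta_h\}e_0,\qquad\bar r_h=0\qquad(h\le D).$$
For $h>D$, let $b_h=0$, and let $\bar r_h$ be $2(s^0-D)+3/2$ clipped to $[0,1]$. Write $[\cdot]$ for rounding to the nearest multiple of $H/n$, and put $F_\theta(s)=\sum_{h=1}^D\max\{\theta_h[s^h],0\}$. The emission is $x=s-F_\theta(s)e_0$, and the decoder is $\phi_\theta(x)=x+F_\theta(x)e_0$.

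Call an episode *calm* if every coordinate of $\sigma\omega$ stays below $H/(4n)$ in absolute value. This fails with probability at most $2de^{-12H}\le2^{-D}/50$. In a calm episode, the return is $1/2$ if the key is played and $0$ otherwise. Thus playing the key is $0.01$-optimal.

From states, $|s_{h+1}-s_h|$ equals $\sqrt2$ or $1$, up to noise, according to whether $a_h=\theta_h$. By Markov's inequality, the noise is below $0.2$ at all $D$ steps with probability at least $2/3$. This proves part 1.

In a calm episode, $F_\theta$ cancels the accumulated drift of coordinate $0$ at every frame, so the frames do not depend on $\theta$. The interaction can therefore be coupled to one that is independent of $\theta$, until the key is played or an episode is not calm. Let $\theta$ be uniform, let the learner use $T$ episodes, and execute its output in one more. Then $\mathbb EJ(\hat\pi)\le(T+1)2^{-D}$. Success requires $\mathbb EJ(\hat\pi)\ge0.1$, which proves part 2. ∎

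## D Proofs from Section 4

Sections D.1–D.3 concern one fixed decoder $\phi$. Write $Y_t=\phi(x_t)$. The *label* $Y(w)$ of a point $w$ is $\phi$ applied to an emission from $w$. Labels of different points are independent given the points.

Let $\mathrm{clip}_L$ be projection onto the ball of radius $L$. Put $A(w,y)=\mathbb E[\mathrm{clip}_L(Y(w+U)-y)U^\top]$, and let $R(w,y)$ be a measurably chosen orthogonal polar factor of $A(w,y)$. The *defect* of $\phi$ at $w$ is
$$\Delta(w)=\mathbb E\min\big\{|Y(w+U)-Y(w)-R(w,Y(w))U|^2,\ 1\big\}.$$
It does not depend on the drift or on the agent.

### D.1 The Loss Controls the Defect

**Lemma D.1.** *There is an absolute constant $c_1$ such that the following holds with $\mathbb P^0$-probability at least $1-e^{-L^2}$. If $W$ and $Y$ are tame, then*
$$\ell(Y)-\ell(W)\ge L^{-c_1}\sum_{t=0}^n\Delta(W_t)-L^{c_1}.\tag{3}$$

*Proof.* Let $\mathcal E$ be any event of probability at least $e^{-L^2}$ on which both paths are tame. Let $\mathbb Q=\mathbb P^0(\cdot\mid\mathcal E)$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P^0)\le L^2$. We prove (3) in $\mathbb Q$-expectation, with $c_1$ independent of $\mathcal E$. The lemma follows, since otherwise we could take $\mathcal E$ to be the event that it fails.

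*Step 1: time reversal.* For a law $\mu$ on $\mathbb R^d$, the *fork* $\mathsf F_\mu$ is the law of a root $X\sim\mu$ and two children $X+U$ and $X+U'$, together with their labels.

Let $\xi_t=(W_t,Y_t)$, and let $P(\cdot\mid w)$ be the law of $(w+U,Y(w+U))$. Start from the $\mathbb Q$-law of $(\xi_{t-1},\xi_t,\xi_{t+1})$ and make four replacements in turn.

1. Replace the law of $\xi_{t+1}$ given $(\xi_{t-1},\xi_t)$ by $P(\cdot\mid W_t)$.
2. Replace the law of $\xi_{t-1}$ given $\xi_t$ by its law under $\mathbb P^0$, which is a labeled draw from $\mathcal N((1-1/t)W_t,(1-1/t)I)$.
3. Replace that law by $P(\cdot\mid W_t)$.
4. Replace the law of $Y_t$ given $W_t$ by that of $Y(W_t)$.

Summed over $t$, the KL costs of replacements 1, 2 and 4 are each at most $L^2$. This follows from convexity and the chain rule, applied respectively forward in time, backward in time, and with all positions revealed before the labels.

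For $t\ge2$, replacement 3 costs at most $\mathbb E_{\mathbb Q}(|W_t|^2+d)/(2t^2)\le L^2/t$, by tameness. For $t=1$, its squared Hellinger cost is at most $2$.

Let $\mathbf t$ be uniform on $\{1,\dots,n-1\}$, and let $\mu$ be the $\mathbb Q$-law of $W_{\mathbf t}$. Let $\mathsf Q$ be the $\mathbb Q$-law of the root $\xi_{\mathbf t}$ with children $\xi_{\mathbf t\pm1}$. We have shown that
$$D_{\mathsf H}^2(\mathsf Q,\mathsf F_\mu)\preceq1/n.\tag{4}$$

Thus $(W_{\mathbf t},W_{\mathbf t+1})$ is close in law to $(X,X+U)$, and $(W_{\mathbf t-1},W_{\mathbf t})$ is close to $(X+U,X)$. The two pairs from the path are within total variation $1/(n-1)$ of each other. Writing $\mu$ also for its density, the triangle inequality gives
$$\mathbb E\int\big(\sqrt{\mu(w+U)}-\sqrt{\mu(w)}\big)^2dw\preceq1/n.\tag{5}$$
By the triangle inequality again, (5) also holds with $U+U'$ in place of $U$.

*Step 2: moments of the fork.* From now on, unmarked expectations are under $\mathsf F_\mu$. Let $V=\mathrm{clip}_L(Y(X+U)-Y(X))$, and define $V'$ likewise from $U'$. Conditionally on the labeled root, let $\bar v$ and $S$ be the first and second moments of $V$. Let $A$ and $R$ be evaluated at the labeled root. Put $\varrho=V-\bar v-AU$, and let $\varsigma$ be the conditional mean of $|\varrho|^2$. Define
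$$\mathsf M=\mathbb E\big[|\bar v|^2+\|S-I\|_F^2\big],\qquad \mathsf N=\mathbb E|V-RU|^2=\mathbb E\big[|\bar v|^2+\|A-R\|_F^2+\varsigma\big].$$
The matrix $S-AA^\top$ is positive semidefinite, with trace $|\bar v|^2+\varsigma\le L^2$. Also $\|A-R\|_F\le\|AA^\top-I\|_F$, by comparing singular values. Hence
$$\mathsf N\preceq\mathsf M+\mathbb E\varsigma.\tag{6}$$

Let $G$ be the event that both position differences and both label differences of the fork have norm at most $L$. Since $\mathsf Q(G)=1$, (4) gives $\mathsf F_\mu(G^c)\preceq1/n$. Define
$$f=\big(\kappa(V,V')-\kappa(U,U')\big)\mathbb 1_G,\qquad c=\big(\langle V,V'\rangle-\langle U,U'\rangle\big)\mathbb 1_G .$$
Both are bounded by a power of $L$. The vectors $V,V'$ are conditionally i.i.d., and Gaussian tails beyond radius $L$ contribute $\mathcal O^*(1/n)$ to the moments involved. Therefore
$$\mathbb Ef=\mathsf M+\mathcal O^*(1/n),\qquad\mathbb Ec=\mathbb E|\bar v|^2+\mathcal O^*(1/n).$$
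Replacing $(U,U')$ by $(RU,RU')$ changes neither $\kappa(U,U')$ nor $\langle U,U'\rangle$. So $|f|,|c|\preceq|V-RU|+|V'-RU'|$, and hence $\mathbb Ef^2,\mathbb Ec^2\preceq\mathsf N$.

*Step 3: a linearity test.* Complete the fork to a parallelogram by adding the labeled point $X+U+U'$. Let
$$\square=\mathrm{clip}_{2L}\big(Y(X+U+U')-Y(X)\big)-V-V'.$$
Condition on the labeled root. Given $U+U'$, the new label is independent of $V+V'$. So the mean of $|\square|^2$ is at least the expected conditional variance of $V+V'$ given $U+U'$. That variance equals
$$2\varsigma-4\,\mathbb E\big|\mathbb E[\varrho\mid U+U']\big|^2.$$
The function $\mathbb E[\varrho\mid U]$ has Hermite components only in degrees $j\ge2$. Conditioning on $U+U'$ multiplies the squared norm of the degree-$j$ component by $2^{-j}$. The display is therefore at least $\varsigma$, and $\mathbb E\varsigma\le\mathbb E|\square|^2$.

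For any quadrilateral with vertices $y_{00},y_{10},y_{11},y_{01}$ in cyclic order, expansion shows that $|y_{11}-y_{10}-y_{01}+y_{00}|^2$ is the sum, over the four corners, of the inner product of the two outgoing sides. For the positions, this sum is zero. So if $G$ holds at all four corners, then $|\square|^2$ is the sum of $c$ over the four corner forks.

The corner forks have root density $\mu(w)$, $\mu(w+u)$, $\mu(w+u')$ or $\mu(w+u+u')$, given their Gaussian displacements $u,u'$. By (5), each is within squared Hellinger distance $\mathcal O^*(1/n)$ of $\mathsf F_\mu$. Apply (2) to $c$ and to $\mathbb 1_{G^c}$, and use $|\square|\le4L$. This gives
$$\mathbb E\varsigma\le\mathbb E|\square|^2\preceq\mathsf M+\sqrt{\mathsf N/n}+1/n.$$

*Step 4: conclusion.* Combining this with (6) and the AM–GM inequality gives $\mathsf N\preceq\mathsf M+1/n$. By (2), (4) and AM–GM again,
$$\frac{\mathbb E_{\mathbb Q}[\ell(Y)-\ell(W)]}{n-1}=\mathbb E_{\mathsf Q}f\ge\mathsf M-\mathcal O^*\big(\sqrt{\mathsf N/n}+1/n\big)\ge L^{-C}\mathsf N-\frac{L^C}{n}.$$
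Finally, $\mathbb E_{\mathbb Q}\Delta(W_{\mathbf t})\le\mathsf N+\mathsf F_\mu(G^c)$, and the terms $t=0$ and $t=n$ contribute at most $2$. ∎

### D.2 From Small Defect to Rigidity

A rigid motion $g$ is an *$(r,\alpha)$-chart at $w$* if $|Y(Z)-g(Z)|\le\alpha$ with probability at least $0.9$ for $Z\sim\mathcal N(w,r^2I)$.

**Lemma D.2 (Nearby charts agree).** *Let $g$ be an $(r,\alpha)$-chart at $w$ and $g'$ an $(r,\alpha')$-chart at $w'$, with linear parts $R$ and $R'$. If $|w-w'|\le r/2$, then*
$$|g(w)-g'(w)|\le\alpha+\alpha',\qquad\|R-R'\|\le4(\alpha+\alpha')/r.$$

*Proof.* The two Gaussians are within total variation $0.2$. So the convex set $\{|g-g'|\le\alpha+\alpha'\}$ has $\mathcal N(w,r^2I)$-measure at least $0.6$. It therefore meets its reflection through $w$, and so contains $w$.

It follows that $|(R-R')rU|\le2(\alpha+\alpha')$ with probability at least $0.6$. But $|(R-R')U|\ge\|R-R'\|/2$ with probability more than $0.6$, so the two events intersect. ∎

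Fix the parameters
$$k=\lceil n^{3/14}\rceil,\quad m=L^8k^4,\quad r=\sqrt{m+1},\quad\Lambda=L^{2c_1+1},\quad p_0=10^{-8}.$$
Let $\vartheta=1-1/m$, and let $\mathbf g$ be an independent geometric time with $\mathbb P(\mathbf g\ge t)=\vartheta^t$. For a driftless walk started at $w$, define
$$\chi(w)=\mathbb P^0_w\Big(\sum_{t\le\mathbf g}\Delta(W_t)>\Lambda\Big),\qquad\mathcal D(w)=\mathbb E\big(\chi(w+U)-\chi(w)\big)^2.$$

**Lemma D.3.** *For a driftless walk started at a point where $\chi\le p_0$:*

- *(a) $\mathbb P(\max_{t\le2m}\chi(W_t)>1/8)\le128p_0$;*
- *(b) $\sum_{t<2m}\mathbb E\mathcal D(W_t)\le82p_0$;*
- *(c) $\sum_{t<2m}\mathbb E[\Delta(W_t)\mathbb 1\{\chi(W_t)\le1/2\}]\le32(\Lambda+1)$.*

*Proof.* Write $P\chi(w)=\mathbb E\chi(w+U)$. Dropping the first term of the sum defining $\chi$ shows that $\chi\ge\vartheta P\chi$. So $\vartheta^t\chi(W_t)$ is a supermartingale. Since $\vartheta^{2m}\ge1/16$, we get (a), and also $\mathbb E\chi(W_t)\le16p_0$ for $t\le2m$.

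For (b), note that
$$\mathcal D=P(\chi^2)-\chi^2+2\chi(\chi-P\chi)\le P(\chi^2)-\chi^2+2(\chi-\vartheta P\chi).$$
Taking expectations and telescoping gives the bound $16p_0+2(p_0+32p_0)$.

For (c) we use Khas'minskii's argument. Let $Z=\sum_{t\le\mathbf g}\Delta(W_t)\mathbb 1\{\chi(W_t)\le1/2\}$. From any starting point, $\mathbb P(Z>\Lambda)\le1/2$, by the Markov property at the first visit to $\{\chi\le1/2\}$. Restart the walk each time the sum has grown by more than $\Lambda$. This gives $\mathbb P(Z>j(\Lambda+1))\le2^{-j}$, so $\mathbb EZ\le2(\Lambda+1)$. Now use $\vartheta^{2m}\ge1/16$. ∎

**Lemma D.4 (Rigidity).** *If $\chi(w_\star)\le p_0$, then there is an $(r,\alpha)$-chart at $w_\star$ with $\alpha\preceq k$.*

*Proof.* Run a driftless walk from $w_\star$. Let $t_i=(100L^4+i)k^4$ for $0\le i\le L^8$. The last of these times is $t_0+m<2m$. Let $\mathcal T$ be the event that the walk is tame up to that time, so that $\mathbb P(\mathcal T)\ge0.999$.

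*Step 1: the truss.* Let $U_i=(W_{t_{i+1}}-W_{t_i})/k^2$. It is a standard Gaussian independent of $W_{t_i}$. We define the following objects.

- The *spine* consists of the points $W_{t_i}+jU_i$, for integers $0\le j\le k^2$.
- The *nodes* are the spine points with $j$ divisible by $k$.
- Two consecutive nodes $w,w'$ define a *cell*, with vertex set $\{w,w'\}+\{0,ke_1,\dots,ke_d\}$.
- Every two vertices of a cell are joined by a straight *bar*.
- Each bar is cut into $4kL$ equal pieces, whose endpoints are called *pins*.

Counted with multiplicity, there are $\mathcal O^*(k)$ pins per cell and $\mathcal O^*(k^2)$ in total. On $\mathcal T$, adjacent pins are within distance $1/2$.

On $\mathcal T$, each spine point or pin of block $i$ has the form $W_{t_i}+v(U_i)$ with $|v|\le2k^2L$. Let $p_t$ be the density of $W_t$. For $|w-w_\star|\le L\sqrt{t_i}$ and $t_i\le t<t_{i+1}$,
$$\log\frac{p_{t_i}(w)}{p_t(w+v)}\le\frac{dk^4}{2t_i}+\frac{L|v|}{\sqrt{t_i}}+\frac{|v|^2}{2t_i}\le\log2,$$
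because $\sqrt{t_i}\ge10L^2k^2$. Hence every $F\ge0$ satisfies
$$\mathbb E\big[\mathbb 1_{\mathcal T}F(W_{t_i}+v(U_i),U_i)\big]\le\frac2{k^4}\sum_{t=t_i}^{t_{i+1}-1}\mathbb EF(W_t,U),\tag{7}$$
where $U$ is independent of the walk.

*Step 2: the pins have small total defect.* We first show that $\chi\le1/2$ at every pin, with high probability. By Lemma D.3(a), $\chi\le1/8$ at all the points $W_{t_i}$, except with probability $128p_0$.

By Cauchy–Schwarz, the squared oscillation of $\chi$ on the spine of block $i$ is at most $k^2$ times the sum of its $k^2$ squared increments. Apply (7) with $F(w,u)=(\chi(w+u)-\chi(w))^2$, and use Lemma D.3(b). The probability that $\mathcal T$ holds and some block has oscillation above $1/8$ is then at most $64\cdot2\cdot82p_0$. Note that this bound does not involve $L$.

If $|w-w'|\le1/2$, then Chebyshev's inequality and the Gaussian overlap used in Lemma D.2 give
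$$|\chi(w)-\chi(w')|\le\sqrt{10\mathcal D(w)}+\sqrt{10\mathcal D(w')}.$$
So the squared oscillation of $\chi$ on the pins of any cell is $\preceq k\sum_{\text{all pins}}\mathcal D$. By (7) and Lemma D.3(b), this bound has expectation $\mathcal O^*(1/k)$ on $\mathcal T$. Except with probability $\mathcal O^*(1/k)$, every cell therefore has oscillation at most $1/4$.

Outside these exceptional events, $\chi\le1/8+1/8+1/4$ at every pin. Now apply (7), Lemma D.3(c) and Markov's inequality. We obtain an event $\mathcal B\subseteq\mathcal T$, of probability at least $0.99$ and determined by the walk up to time $t_0+m$, on which
$$\sum_{\text{all pins }w}\Delta(w)\preceq k^{-2}.\tag{8}$$

*Step 3: bars keep their length.* For every point $w$, fix a value $\Psi(w)$ of its label such that the rigid motion $\gamma_w(w')=\Psi(w)+R(w,\Psi(w))(w'-w)$ satisfies
$$\mathbb E\min\{|Y(w+U)-\gamma_w(w+U)|^2,1\}\le\Delta(w).$$
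Such a value exists by averaging. Work on $\mathcal B$. At each pin, $\gamma_w$ is a $(1,\alpha_w)$-chart with $\alpha_w=\sqrt{10\Delta(w)}<1$.

Fix a cell, and let $\Sigma$ be the sum of $\alpha_w$ over its pins. Consider a bar in this cell from $w$ to $w'$, with unit direction $u$. Let $R_0,R_1,\dots$ be the linear parts of the charts at its pins. By Lemma D.2, the vector $\Psi(w')-\Psi(w)$ is within $2\Sigma$ of $|w'-w|$ times an average of the vectors $R_ju$. The same lemma gives $\|R_j-R_0\|\le8\Sigma$, so
$$\langle R_ju,R_0u\rangle=1-\tfrac12|R_ju-R_0u|^2\ge1-32\Sigma^2.$$
The average therefore has norm between $1-32\Sigma^2$ and $1$. It follows that
$$\big||\Psi(w')-\Psi(w)|-|w'-w|\big|\preceq k\beta,\qquad\text{where }\beta=\Sigma/k+\Sigma^2.\tag{9}$$
By (8) and Cauchy–Schwarz, $\sum_{\text{cells}}\Sigma\preceq1$ and $\sum_{\text{cells}}\Sigma^2\preceq1/k$. Hence $\sum_{\text{cells}}\beta\preceq1/k$.

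*Step 4: the truss is rigid.* For a node $w$, let $F_w$ be the square matrix with columns $(\Psi(w+ke_j)-\Psi(w))/k$. Inner products of differences of vertices are fixed linear combinations of squared bar lengths. So for a cell with nodes $w,w'$, (9) gives
$$F_w^\top F_w=I+\mathcal O^*(\beta),\qquad F_w^\top F_{w'}=I+\mathcal O^*(\beta),$$
$$F_w^\top(\Psi(w')-\Psi(w))=w'-w+\mathcal O^*(k\beta).$$
The first relation shows that $F_w$ is invertible, with singular values near $1$. The other two then give
$$F_{w'}=F_w+\mathcal O^*(\beta),\qquad\Psi(w')-\Psi(w)=F_w(w'-w)+\mathcal O^*(k\beta).$$

Let $w_0=W_{t_0}$, let $R_\star$ be an orthogonal matrix nearest to $F_{w_0}$, and put $g(w)=\Psi(w_0)+R_\star(w-w_0)$. This rigid motion depends on the walk only through $w_0$. Summing over cells shows that every $F_w$ is within $\mathcal O^*(1/k)$ of $R_\star$. The spine has length $\mathcal O^*(k^2)$, so on $\mathcal B$,
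$$|\Psi(W_{t_0+m})-g(W_{t_0+m})|\preceq k.$$

*Step 5: the chart.* Fix $w_0$ with $\mathbb P(\mathcal B\mid W_{t_0}=w_0)\ge0.99$. Then $|w_0-w_\star|\le L\sqrt{t_0}\le r/100$. Given $w_0$, the point $Z=W_{t_0+m+1}$ has law $\mathcal N(w_0,r^2I)$.

On $\mathcal B$, the point $W_{t_0+m}$ is a pin and has small defect. So with conditional probability at least $0.98$, the last step has length at most $L$ and $|Y(Z)-\Psi(W_{t_0+m})|\le L+1$. Thus $|Y(Z)-g(Z)|\preceq k$ with probability at least $0.97$. Moving the center from $w_0$ to $w_\star$ costs at most $0.01$. ∎

### D.3 Errors Are Exposed

Say that $\phi$ is *exposed* in an episode if $Y$ is not tame or $\sum_t\Delta(W_t)>\Lambda$.

**Lemma D.5.** *There are an absolute constant $c_2$ and a rigid motion $g_\phi$, independent of the drift and the agent, with the following property. Call $\phi$ accurate in an episode if $\max_t|Y_t-g_\phi(W_t)|\le\alpha_0=L^{c_2}n^{3/7}$. Then in any round, conditionally on the past,*
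$$\mathbb P(\phi\text{ is inaccurate in some episode with tame }W)\le C\,\mathbb P(\phi\text{ is exposed in some episode}).$$

*Proof.* For each $w$ with $\chi(w)\le p_0$, fix a chart $g_w$ from Lemma D.4. Let $g_\phi=g_0$ if this is defined, and let it be the identity otherwise. Call a pair $(w,y)$ *safe* if
$$\chi(w)\le p_0\qquad\text{and}\qquad\mathbb P(|Y(w+rU)-y|>Lr)\le1/2.$$

Consider the first frame of the round, among those with index $t\le n-20m$, at which $(W_t,Y_t)$ is unsafe. This is a stopping time. We first bound the probability of exposure from this time on, without drift.

If $\chi(W_t)>p_0$, then the defect summed over frames $t,\dots,t+20m$ exceeds $\Lambda$ with probability at least $p_0-e^{-20}\ge p_0/2$. Otherwise, frames $t$ and $t+m+1$ violate tameness with probability at least $1/2$.

By (1), $20m\Gamma/n\le1$. So by Lemma B.1, exposure has conditional probability at least $p_0^2/12$ under the true law. Therefore the probability that such an unsafe frame occurs is at most $12p_0^{-2}$ times the probability of exposure.

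It remains to show that $\phi$ is accurate in any episode where $W$ and $Y$ are tame and all frames $t\le n-20m$ are safe. For a safe pair $(w,y)$, the three events
$$|Y(w+rU)-y|\le Lr,\qquad|Y(w+rU)-g_w(w+rU)|\preceq k,\qquad|U|\le L$$
have probabilities at least $0.5$, $0.9$ and $0.99$, so they intersect. Hence $|Y_t-g_{W_t}(W_t)|\preceq k^2$.

Join time $0$ to time $t$ by $\mathcal O^*(n/k^4)$ jumps, each of length at most $m/(4L^2)$. By tameness, successive positions are within $r/2$ of each other and within $L\sqrt n$ of $W_t$. By Lemma D.2, successive charts differ at $W_t$ by $\mathcal O^*(\sqrt n/k)$. Thus
$$|Y_t-g_\phi(W_t)|\preceq k^2+n^{3/2}/k^5\preceq n^{3/7}.$$
During the last $20m$ frames, both paths move by only $\mathcal O^*(k^2)$, so the bound extends to all $t\le n$. ∎

### D.4 Proof of Theorem 4.1

Call an episode *regular* if $W$ is tame and wide, and (3) holds for every decoder whose path is tame. By Lemmas B.1, B.2 and D.1 and condition (1), each episode is regular with conditional probability at least $1-\delta/(4T)$.

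A regular episode does not reject $\phi^\star$, because (3) gives $\ell(\phi)\ge\ell(\phi^\star)-L^{c_1}$ for all $\phi$. It rejects every exposed decoder, because $L^{-c_1}\Lambda-L^{c_1}>L^{c_1}$.

*Calibration.* The calibration episodes are i.i.d. Let $C_1$ be the constant in Lemma D.5. A decoder whose exposure probability exceeds $1/(20C_1)$ is exposed at least once, except with probability $\delta/(4|\Phi|)$. Any other decoder is inaccurate with tame $W$ with probability at most $0.05$ per episode. By Hoeffding's inequality, this happens in at most 10% of the episodes, with the same failure probability.

So with probability $1-\delta/2$, all $T$ episodes are regular and every survivor is accurate in at least 90% of the calibration episodes. Assume this event.

Let $O$ be the linear part of $g_{\phi_0}$. When $\phi_0$ is accurate, $|\phi_0(x_t)-\phi_0(x_0)-OW_t|\le2\alpha_0$. So $\tau_\phi=O\circ g_\phi^{-1}$ is a valid choice in the alignment step.

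For any valid choice, there is a calibration episode in which the alignment condition holds and both $\phi$ and $\phi_0$ are accurate. In that episode, $|\tau_\phi(g_\phi(W_t))-OW_t|\le6\alpha_0$ for all $t$. Wideness extends this to the ball of radius $L\sqrt n$, with bound $54L^2\alpha_0$. So in every later episode in which $\phi$ is accurate,
$$|\tau_\phi(\phi(x_t))-OW_t|\le L^3\alpha_0.$$
If more than half of the survivors are accurate, the vote therefore exists and is within $2L^3\alpha_0$ of $OW_t$. Multiplying by $\sigma\sqrt{H/n}$ gives the stated accuracy.

*Counting mistakes.* This part does not condition on the event above. Let $X_j$ indicate that round $j$ has an episode with tame $W$ in which at least half of the survivors are inaccurate. Let $f_j$ be the fraction of survivors that are exposed in round $j$. Averaging Lemma D.5 over the survivors gives
$$\mathbb E[X_j\mid\text{past}]\le2C_1\,\mathbb E[f_j\mid\text{past}].$$

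Put $a=1/(16C_1)$. We have $e^{2aX_j}\le1+4aX_j$ and $e^{-f_j}\le1-f_j/2$. By Cauchy–Schwarz, $\exp\sum_j(aX_j-f_j/2)$ is a supermartingale. So with probability $1-\delta/2$,
$$a\sum_jX_j\le\tfrac12\sum_jf_j+\log(2/\delta).$$
When all episodes are regular, round $j$ multiplies the number of survivors by at most $1-f_j$, and $\phi^\star$ always survives. Hence $\sum_jf_j\le\log|\Phi|$, and so $\sum_jX_j\le C\iota$. ∎

### D.5 Proof of Theorem 4.2

Treat the execution of the output of $\mathsf{Alg}$ as episode $K+1$, so that a run has $N_0=(K+1)H$ decisions. Let $\delta=\varepsilon/C$ and $N=\lceil C(N_0/\delta)\log(2N_0|\Phi|/\delta)\rceil$. Take $L\ge2N$ satisfying (1). Take $\rho,\eta$ from Lemma C.1 with $\gamma=\delta$.

We build maps $\hat\phi_1,\dots,\hat\phi_{N_0}$ in order. Consider a run that feeds $\hat\phi_j$ at each decision $j<i$ and plays a fixed action afterward. Let $\mathsf P_i$ be the law of the episode that contains decision $i$ in this run. Stage $i$ has three steps.

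1. Draw $N$ episodes from $\mathsf P_i$ and $N$ from $\mathsf P_1$. Let $\phi_i$ minimize the total loss on them.
2. Draw a fresh episode $(x'_t)$ from $\mathsf P_1$. Find the orthogonal $O_i$ that minimizes the sum, over checkpoints, of
$$\big|O_i(\phi_i(x'_t)-\phi_i(x'_0))-(\phi_1(x'_t)-\phi_1(x'_0))\big|^2.$$
This is an orthogonal Procrustes problem, solved by one singular value decomposition.
3. Set $\hat\phi_i(x)=O_i(\phi_i(x)-\phi_i(x'_0))$.

Finally, run $\mathsf{Alg}$ once with these maps, and return its policy, fed by the last $H$ of them. The procedure uses $\mathcal O(N_0NK)$ episodes and $N_0$ oracle calls.

With probability $1-\delta$, all episodes are regular. Summing (3) over the data of stage $i$ then shows that $\phi_i$ has tame paths and total defect at most $2NL^{2c_1}\le\Lambda$. So $\phi_i$ is exposed in none of these episodes.

By a union bound over $\Phi$ and the stages, except with further probability $\delta$, each $\phi_i$ has exposure probability at most $\log(2N_0|\Phi|/\delta)/N$ under both $\mathsf P_i$ and $\mathsf P_1$. By Lemma D.5, a fresh episode from either law is regular and has $\phi_i$ accurate, except with probability $\mathcal O(\delta/N_0)$.

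Let $R_i$ be the linear part of $g_{\phi_i}$. Except with total probability $\mathcal O(\delta)$, both $\phi_i$ and $\phi_1$ are accurate on the fresh episode of every stage $i$. The candidate $R_1R_i^\top$ then has residuals at most $4\alpha_0$, so the minimizer has residuals at most $4L\alpha_0$. Thus $|(O_iR_i-R_1)W_t|\le8L\alpha_0$ at the checkpoints. By wideness,
$$|\hat\phi_i(x_t)-R_1W_t|\le L^4\alpha_0$$
in every episode where $W$ is tame and $\phi_i$ is accurate. For polynomial $n$, this error is at most $\eta$ in the original units.

In the final run, the state and frame at decision $i$ have the same law as under $\mathsf P_i$. A union bound gives $\mathbb P(\mathsf{Err})=\mathcal O(\delta)$, with $O=R_1$. Apply Lemma C.1 conditionally on the stages, taking $F$ to be the return of episode $K+1$. This gives
$$\mathbb EJ(\hat\pi)\ge J^\star-\varepsilon-\mathcal O(\delta)\ge J^\star-2\varepsilon.\qquad∎$$
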